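\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\lo}{\mathcal{L}}
\newcommand{\up}{\mathcal{U}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{\LARGE Sparse Recovery with Ill-Conditioned Dictionaries:\\
A Proof by One Variance Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guarantees of Golbabaee, Arberet and Vandergheynst for compressive source
separation rest on one theorem: $\ell_1$ minimization stably recovers the
coefficients of a signal in a dictionary with restricted condition number $\xi$,
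provided that the sampling matrix has a D-RIP constant below $1/3$ at an order
of at least $(1+2\xi^2)k$. Their proof sorts the error into blocks and estimates
it in two stages.

In this paper we prove the same theorem, under the same hypotheses, from one
variance computation. We keep $k$ entries of the error and replace the others by
a random sparse vector with the same mean, following Maurey's empirical method.
This bounds the whole error at once, with no sorting of the error and no blocks.
The proof is self-contained and gives explicit constants.
\end{abstract}

\section{Introduction}

The channels of a hyperspectral image are, to a good approximation, linear
mixtures of a few sources that are sparse in a wavelet basis. When the mixing
matrix is known, finding the sources from compressed measurements is a sparse
recovery problem in a dictionary. Different materials can have similar spectra,
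so this dictionary may be too badly conditioned for the usual guarantees, which
ask for a small restricted isometry (RIP) constant. Golbabaee, Arberet and
Vandergheynst \cite[Theorem~1]{GAV} showed that any finite restricted condition
number can be tolerated, if the sampling matrix is controlled at a
correspondingly higher sparsity level.

Our aim is a simpler proof of their theorem. We write the reconstruction error
$h$ as the mean of a random sparse vector $W$. If the measurement operator $B$
satisfies $\|Bx\|_2\ge a\|x\|_2$ on sparse vectors, then
\[
a^2\|h\|_2^2\;\le\;a^2\,\E\|W\|_2^2\;\le\;\E\|BW\|_2^2\;=\;\|Bh\|_2^2+\Var(BW),
\]
and it only remains to choose $W$ with a small variance. Averaging a sparse lower
bound in this way is an idea of Oliveira \cite{Oliveira}, also used by Lecu\'e
and Mendelson \cite{LM}. They sample all of $h$, which loses too much for the
theorem of \cite{GAV}. We leave $h$ untouched at the positions of the $k$ largest
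coefficients of the signal. The resulting proof has two features:
\begin{itemize}
\item it covers the full range of parameters of \cite{GAV} without any auxiliary
lemma,
\item it bounds $\|h\|_2$ directly, so no part of the error needs a second
estimate.
\end{itemize}

Section~\ref{sec:bgd} fixes the notation. Section~\ref{sec:main} reviews the
existing arguments, states the theorem and its consequences, and compares the
proofs. The complete proof is in the Appendix.

\section{Background and Notations}\label{sec:bgd}

\subsection{Sparse Recovery in a Dictionary}

A vector is $s$-sparse if it has at most $s$ nonzero entries. For $x\in\R^d$ and
an index set $\T$, the vector $x_\T$ agrees with $x$ on $\T$ and vanishes on the
complement $\T^c$. The canonical basis is $e_1,\dots,e_d$. We fix an integer
$1\le k\le d$, and $\theta_k$ denotes the vector obtained from $\theta$ by keeping
$k$ entries of largest magnitude.

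Let $\D\in\R^{n\times d}$ be a dictionary and $A\in\R^{m\times n}$ a sampling
matrix. An arbitrary $\theta\in\R^d$ is observed through $y=A\D\theta+z$, with
$\|z\|_2\le\varepsilon$, and is estimated by any solution $\widehat\theta$ of
\begin{equation}\label{eq:l1}
\argmin_{x\in\R^d}\|x\|_1\qquad\text{s.t.}\qquad\|y-A\D x\|_2\le\varepsilon .
\end{equation}

\subsection{Variance of a Random Vector}

For a random vector $V$ taking finitely many values, let
$\Var(V)=\E\|V-\E V\|_2^2$. If $V_1,\dots,V_t$ are independent copies of $V$ and
$u$ is a fixed vector, expanding the squares gives
\begin{equation}\label{eq:var}
\E\|V\|_2^2=\|\E V\|_2^2+\Var(V),\qquad
\Var\Big(u+\frac1t\sum_{i=1}^tV_i\Big)=\frac{\Var(V)}{t},
\end{equation}
because the cross terms have mean zero. We use no other fact from probability.

\section{Main Theoretical Analysis}\label{sec:main}

We first recall how bounds on sparse vectors have been carried over to the error
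$h=\widehat\theta-\theta$, which need not be sparse. We then state the theorem
and specialize it to source separation.

\subsection{Existing Arguments for Stable Recovery}\label{sec:prior}

In this overview, $B=A\D$ satisfies $a\|x\|_2\le\|Bx\|_2\le b\|x\|_2$ for all
$\gamma k$-sparse $x$. The theorem of \cite{GAV} concerns the range
$b^2/a^2<\gamma-1$, with $\gamma\ge3$.

The proof in \cite{GAV} adapts that of Cand\`es, Romberg and Tao \cite{CRT}.
Outside a set of $k$ indices, the entries of $h$ are sorted and cut into blocks,
and the $\ell_2$ norm of each block is compared with the $\ell_1$ norm of the
preceding one. Summing these comparisons leads to a bound on the leading part of
$h$, and a second estimate handles the rest. Blocks are also the tool of Foucart
and Lai \cite{FL}, who had earlier stated recovery conditions in terms of
$b^2/a^2$. The short textbook proof under the RIP condition $\delta_{2k}<1/3$
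\cite[Theorem~6.9]{FR} uses blocks too, and does not allow a large ratio $b/a$.

Cai and Zhang \cite{CZ} split $h$ at a threshold, write the small entries as a
convex combination of sparse vectors by a lemma on polytopes, and conclude with a
quadratic identity whose parameters are tuned. This longer argument gives the
sharp RIP condition $\delta_{\gamma k}<\sqrt{1-1/\gamma}$ for $\gamma\ge4/3$.
After rescaling $B$, that condition covers more than the range above.

A third approach is Maurey's empirical method \cite{Pisier}, in which coordinates
are drawn with probabilities proportional to their magnitudes. Rudelson and Zhou
\cite[Section~2]{RZ} apply it to the entries outside a fixed set, as we do. They
use it to approximate vectors within a duality argument, and need a sparsity
level larger by a sizeable constant factor. Oliveira's transfer principle
\cite[Lemma~5.1]{Oliveira} instead averages a quadratic inequality over the
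sample. The work closest to ours is the version of Lecu\'e and Mendelson
\cite[Lemma~2.7]{LM}, which samples the whole vector and yields
\begin{equation}\label{eq:LM}
a^2\|h\|_2^2\le\|Bh\|_2^2+\frac{b^2-a^2}{\gamma k-1}\,\|h\|_1^2 .
\end{equation}
For a $k$-sparse signal, $\ell_1$ minimality only gives
$\|h\|_1^2\le4k\|h\|_2^2$. Recovery through \eqref{eq:LM} thus requires
$b^2/a^2<1+(\gamma-1/k)/4$, a threshold below $\gamma-1$ for every $\gamma\ge3$.

\subsection{Performance Bounds for Ill-Conditioned Dictionaries}

The hypotheses involve two notions, taken from \cite{GAV} and \cite{CENR}
respectively. In both, the order $s$ is a positive integer.

\begin{definition}\label{def:arip}
Let $\lo_s(\D)$ and $\up_s(\D)$ be the minimum and the maximum of $\|\D x\|_2$
over $s$-sparse vectors with $\|x\|_2=1$. The restricted condition number of $\D$
is $\xi_s(\D)=\up_s(\D)/\lo_s(\D)$, taken to be infinite if $\lo_s(\D)=0$.
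\end{definition}

\begin{definition}\label{def:drip}
The D-RIP constant $\delta^*_s$ of $A$ adapted to $\D$ is the least $\delta\ge0$
such that every $s$-sparse $x$ satisfies
\[
(1-\delta)\|\D x\|_2^2\le\|A\D x\|_2^2\le(1+\delta)\|\D x\|_2^2 .
\]
\end{definition}

\begin{theorem}[{\cite[Theorem~1]{GAV}}]\label{th:main}
Suppose that $\delta^*_{\gamma k}<1/3$ and $\gamma\ge1+2\xi^2_{\gamma k}(\D)$.
Then there are positive constants $c_0',c_1'$ such that, for every $\theta$ and
every $z$ with $\|z\|_2\le\varepsilon$, each solution $\widehat\theta$ of
\eqref{eq:l1} satisfies
\begin{equation}\label{eq:bound}
\|\theta-\widehat\theta\|_2\le c_0'\,k^{-1/2}\|\theta-\theta_k\|_1+c_1'\,\varepsilon .
\end{equation}
\end{theorem}

The proof, in the Appendix, gives
\begin{equation}\label{eq:const}
c_0'=\frac{2\kappa}{1-\kappa},\qquad
c_1'=\frac{2}{(1-\kappa)\,\lo_{\gamma k}(\D)\sqrt{1-\delta^*_{\gamma k}}},\qquad
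\kappa=\frac{\xi_{\gamma k}(\D)}{\sqrt{\gamma-1}}
\sqrt{\frac{1+\delta^*_{\gamma k}}{1-\delta^*_{\gamma k}}}\,.
\end{equation}
This $c_0'$ is the constant called $\alpha$ in \cite{GAV}, where it controls only
$\gamma k$ entries of the error. The second estimate made there increases it to
$\alpha+(2+\alpha)(\gamma-1)^{-1/2}$.

Like \cite[Theorem~B]{LM}, our proof needs an upper bound only on the columns of
$A\D$. A few more lines, which Theorem~\ref{th:main} does not depend on, also
widen the range of parameters.

\begin{theorem}\label{th:col}
Let $s>k$ be an integer and $a>0$. Suppose that $\|A\D x\|_2\ge a\|x\|_2$ for all
$s$-sparse $x$, and that every column of $A\D$ has Euclidean norm at most $b$. If
$b^2/a^2<s/k$, then \eqref{eq:bound} holds with constants depending only on $a$,
$b$ and $s/k$.
\end{theorem}

In particular, $\gamma\ge2\xi^2_{\gamma k}(\D)$ is already enough in
Theorem~\ref{th:main}.\footnote{As the definitions require, $\gamma k$ is an
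integer in Theorem~\ref{th:main}. Other values are covered under either rounding
convention. If the order is rounded up, replace $\gamma$ by
$\lceil\gamma k\rceil/k$. If it is rounded down, use Theorem~\ref{th:col} with
$s=\lfloor\gamma k\rfloor\ge(\gamma-1)k$.}

\subsection{Guarantees for Source Recovery}

In the mixture model of \cite{GAV}, the dictionary is
$\Phi'=(\Hb\otimes\Id)\mathbf\Psi$. Here $\Hb$ is a mixing matrix with full column
rank and condition number $\xi(\Hb)$, the matrix $\mathbf\Psi$ is orthogonal, and
$\theta$ lists the coefficients of the sources. The source recovery guarantee of
\cite{GAV} follows as it does there.

\begin{corollary}
Let $\D=\Phi'$ and $\gamma\ge1+2\xi^2(\Hb)$. If the D-RIP constant of $A$ adapted
to $\Phi'$ satisfies $\delta^*_{\gamma k}<1/3$, then \eqref{eq:bound} holds.
\end{corollary}

Indeed, $\Phi'$ has full column rank and the same extreme singular values as
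$\Hb$. Hence $\xi_{\gamma k}(\Phi')\le\xi(\Hb)$, and Theorem~\ref{th:main}
applies.

\subsection{Conclusions on the Different Proofs}

Table~\ref{tab:proofs} lists what each argument needs beyond the feasibility and
the minimality of $\widehat\theta$. The block and polytope proofs both start by
separating the large entries of the error from the small ones. Sampling makes
this unnecessary, since the variance is bounded in terms of the sampled $\ell_1$
mass, however that mass is distributed. Compared with \cite{LM}, we sample only
the part of $h$ that minimality controls directly, which removes the factor~$4$.
We also compute one second moment instead of two, since
$\E\|W\|_2^2\ge\|h\|_2^2$ is enough.

\begin{table}[t]
\centering
\caption{Steps used by the different recovery proofs.}\label{tab:proofs}
\begin{tabular}{|l|p{7.4cm}|c|}
\hline
\textbf{Argument} & \textbf{Steps} & \textbf{Gives Theorem~\ref{th:main}}\\
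\hline
Blocks \cite{CRT,GAV} & Sorting, comparison of consecutive blocks, summation,
bound on the leading part, bound on the rest & Yes\\
\hline
Polytope \cite{CZ} & Thresholding, decomposition lemma, tuned quadratic identity,
bound on the leading part, bound on the rest & Yes\\
\hline
Full sampling \cite{LM} & Sampling, two second moments & No\\
\hline
This paper & Sampling, one second moment & Yes\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We proved the recovery theorem of \cite{GAV} by applying its hypothesis to a
single random sparse vector whose mean is the reconstruction error. The sampling
device is Maurey's, and the averaging of a lower bound comes from
\cite{Oliveira,LM}. Our contribution is the observation that, once $k$
coordinates are exempted from sampling, this averaging replaces the entire block
argument with no loss in the hypotheses.

\section{Appendix}

\subsection{Proof of Theorem~\ref{th:main}}

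Put $B=A\D$, $t=(\gamma-1)k$, and
\[
a=\lo_{\gamma k}(\D)\sqrt{1-\delta^*_{\gamma k}}>0,\qquad
b=\up_{\gamma k}(\D)\sqrt{1+\delta^*_{\gamma k}} .
\]
By Definitions~\ref{def:arip} and~\ref{def:drip}, we have
$a\|x\|_2\le\|Bx\|_2\le b\|x\|_2$ for all $(k+t)$-sparse $x$. The hypotheses give
$b^2/a^2<2\xi_{\gamma k}^2(\D)\le t/k$, so that $\kappa=(b/a)\sqrt{k/t}<1$.

Let $\T$ be the set of the $k$ indices kept in $\theta_k$, and put
$h=\widehat\theta-\theta$, $\sigma=\|\theta-\theta_k\|_1$ and $r=\|h_{\T^c}\|_1$.
We begin with the two standard observations of \cite{CRT}. Both $\theta$ and
$\widehat\theta$ are feasible in \eqref{eq:l1}, so $\|Bh\|_2\le2\varepsilon$. By
minimality,
$\|\theta_\T\|_1+\sigma\ge\|\theta+h\|_1\ge\|\theta_\T\|_1-\|h_\T\|_1+r-\sigma$,
and hence
\begin{equation}\label{eq:cone}
r\le\|h_\T\|_1+2\sigma\le\sqrt k\,\|h\|_2+2\sigma .
\end{equation}

Let $Z$ be the random vector equal to $r\sign(h_j)e_j$ with probability $|h_j|/r$,
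for $j\in\T^c$ (take $Z=0$ if $r=0$). Then $\E Z=h_{\T^c}$ and
$\Var(BZ)\le\E\|BZ\|_2^2\le b^2r^2$. With $t$ independent copies of $Z$, form
\[
W=h_\T+\frac{Z_1+\dots+Z_t}{t}.
\]
This vector is always $(k+t)$-sparse and has mean $h$. Therefore, by
\eqref{eq:var},
\begin{equation}\label{eq:key}
a^2\|h\|_2^2\;\le\;a^2\,\E\|W\|_2^2\;\le\;\E\|BW\|_2^2
\;=\;\|Bh\|_2^2+\frac{\Var(BZ)}{t}\;\le\;4\varepsilon^2+\frac{b^2r^2}{t}.
\end{equation}
Taking square roots and then using \eqref{eq:cone}, we obtain
\begin{equation}\label{eq:last}
\|h\|_2\;\le\;\frac{2\varepsilon}{a}+\frac{\kappa r}{\sqrt k}
\;\le\;\frac{2\varepsilon}{a}+\kappa\|h\|_2+\frac{2\kappa\sigma}{\sqrt k}.
\end{equation}
Since $\kappa<1$, this rearranges to \eqref{eq:bound} with the constants
\eqref{eq:const}.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:col}}

Take $a,b$ from the statement and $t=s-k$, and define the other quantities as
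above. Now $\kappa$ may exceed $1$, but \eqref{eq:cone}, \eqref{eq:key} and the
first inequality of \eqref{eq:last} hold with the same proofs. Since
$1\le b^2/a^2<1+t/k$, the number $\lambda=\sqrt{(b^2/a^2-1)k/t}$ lies in $[0,1)$.

Samples that fall on the same coordinate have the same sign, so the $t$-sparse
vector $W_{\T^c}$ has $\ell_1$ norm exactly $r$. By the Cauchy--Schwarz
inequality, $\|W\|_2^2\ge\|h_\T\|_2^2+r^2/t$. Using this to bound $\E\|W\|_2^2$
from below in \eqref{eq:key} gives
$a^2\|h_\T\|_2^2\le4\varepsilon^2+(b^2-a^2)r^2/t$. With the first inequality of
\eqref{eq:cone}, it follows that
\[
\frac{r}{\sqrt k}\le\|h_\T\|_2+\frac{2\sigma}{\sqrt k}
\le\frac{2\varepsilon}{a}+\frac{\lambda r}{\sqrt k}+\frac{2\sigma}{\sqrt k}.
\]
Solving for $r$ and substituting in the first inequality of \eqref{eq:last} proves
\eqref{eq:bound} with $c_0'=2\kappa/(1-\lambda)$ and $c_1'=(2+c_0')/a$.
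\hfill$\square$

\end{document}
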